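# Exact Worst-case Ratios for Greedy Hub Location under Equally Likely Demand Scenarios

Claude

*Autonomous unpublished manuscript*

This paper studies how far the guarantees for the greedy hub location heuristic of Bollapragada, Li and Rao can be improved. The answer depends on the number $m$ of equally likely demand scenarios. For unrestricted budgets, the worst-case ratio is exactly $\frac12$ when $m\le 4$, is below $\frac12$ when $m\ge5$, and tends to $0.42944\ldots$ as $m$ grows. Suppose next that the first hub which the gain-per-cost rule rejects for lack of funds costs at most $\frac1k$ of the budget. For $m\le5$, the ratio is then exactly $1-(1-\frac1k)^{k-1}$, provided that $k\ge2$ ($m\le3$), $k\ge5$ ($m=4$) or $k\ge17$ ($m=5$). For $m\ge6$ and $k\ge5$, it is exactly $1-e^{-(1-1/k)}+\frac1{mk}$. Both values exceed the guarantee available from submodular maximization. Thus, when the budget is large, five scenarios are no worse for the heuristic than one, but six are.

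(*Telecommunications; fixed-wireless; capacitated location; demand scenarios; greedy algorithms; tight examples.*)

---

## 1. Introduction

A fixed-wireless operator buys its hubs before it knows who will subscribe. It selects equipment from a catalog of hub types, each with a cost and a capacity, and any type can be installed on any roof. Bollapragada, Li and Rao (2006) model this decision as maximizing expected demand coverage under a budget. Their heuristic returns the better of two greedy plans: Plan 1 ranks hubs by extra coverage per unit cost, and Plan 2 by extra coverage alone.

Their analysis translates the model into budgeted maximum coverage. It yields a general guarantee of 39.4%, and a guarantee of $(1-\frac1k)(1-\frac1e)$ when the first rejected hub costs at most $\frac1k$ of the budget. It also yields $1-\frac1e$ for a single scenario, under divisibility assumptions on the costs and the budget. They observe that the property behind this last result, that Plan 1 buys hubs in decreasing order of size, fails with two scenarios.

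This paper measures the damage that additional scenarios cause. The starting point is that a hub type which Plan 1 has bought once can be bought again, and placed where an unaffordable optimal hub would have stood. There it either does the work of the larger hub or is full in at least one of the $m$ scenarios. A small purchase can therefore block a large one, but it also gives Plan 1 a productive use for the money left over.

The contributions, all for equally likely scenarios, are as follows:

1. Plan 1 alone has worst-case ratio exactly $\min\{\frac12,\frac1m\}$ (Theorem 5).

2. The full heuristic has ratio exactly $\frac12$ if and only if $m\le4$. As $m$ grows, its ratio tends to that of the same rule on general submodular functions (Theorem 6).

3. We find the exact ratio when the first rejected hub costs at most $\frac1k$ of the budget, for every $m$ and every integer $k\ge5$ ($k\ge17$ if $m=5$). The formula changes between five and six scenarios (Theorem 7).

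Section 2 discusses earlier work and Section 3 states the model. Section 4 gives the guarantees, Section 5 gives the matching instances, and Section 6 concludes.

## 2. Literature Review

The worst-case study of greedy location heuristics goes back to Cornuéjols, Fisher and Nemhauser (1977). Unequal costs were treated by Wolsey (1982) and by Khuller, Moss and Naor (1999). With partial enumeration, greedy attains $1-\frac1e$ for every monotone submodular objective (Sviridenko 2004), and this is optimal unless P = NP (Feige 1998). Our subject is the heuristic without enumeration.

The rule that returns the better of the gain-per-cost solution and the best single item is known as Greedy+Singleton. Its guarantee was raised to $0.405$ by Tang *et al* (2020) and to $0.427$ by Feldman, Nutov and Shoham (2020). Kulik, Schwartz and Shachnai (2021) gave an instance with ratio below $0.42945$. Baliga, Xie and Byju (2026) determined the exact ratio,
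$$\beta^*=\frac{ez}{ez+2}\approx0.42944,\qquad\text{where } z\in(0,1)\text{ solves } z-2\ln z=1+\frac2e .$$
They obtained the same ratio for the two-plan rule of Leskovec *et al* (2007), which is the submodular counterpart of the heuristic studied here. When items cost at most $\frac1k$ of the budget, the classical analysis gives $1-e^{-(1-1/k)}$ (see Remark 14 of Baliga *et al*).

These guarantees apply to hub location. The bad instances do not carry over directly, because each of their sets is sold in one size only. We know of no earlier guarantee for the heuristic that depends on the number of scenarios.

We borrow three ideas. Lemma 3 develops the argument of Lemma 5 in Bollapragada *et al*. Our examples use the classical device of greedy choices that take a slice from every optimal choice. Example 13 realizes, with hubs and scenarios, the instance of Kulik *et al* at the parameters found by Baliga *et al*.

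## 3. Problem Modeling

There is a finite set $\mathcal B$ of buildings, and a hub on building $j$ can serve the buildings in $A_j\subseteq\mathcal B$. Hub type $h\in\{1,\dots,H\}$ has cost $C_h$ and capacity $D_h$. The budget is $R$, and $0<C_1<\dots<C_H\le R$. A building may host any number of hubs, and demand may be split among hubs.

There are $m$ equally likely scenarios, and building $i$ has demand $d_{i\omega}$ in scenario $\omega$. A multi-period instance is included by counting each pair of a scenario and a period as one scenario (Property 2 of Bollapragada *et al*).

If total capacity $u_j$ is installed on each building $j$, the demand covered in scenario $\omega$ is
$$f_\omega(u)=\max_{y\ge0}\Big\{\sum_{j}\sum_{i\in A_j}y_{ij}\ :\ \sum_{j:\,i\in A_j}y_{ij}\le d_{i\omega}\ \ \forall i,\quad \sum_{i\in A_j}y_{ij}\le u_j\ \ \forall j\Big\}.$$
The problem is to buy hubs of total cost at most $R$ that maximize $F(u)=\frac1m\sum_\omega f_\omega(u)$. We fix an optimal solution OPT and write $cg(\mathrm{OPT})>0$ for its coverage.

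## 4. Solution Approach and Analysis

We first record two properties of the model and state the heuristic. We then determine its worst-case ratios.

### 4.1 Model Properties

The *gain* $Q_{hj}(u)$ is the increase in $F$ when a type-$h$ hub is added on building $j$. The *density* of that hub is $Q_{hj}(u)/C_h$.

**Property 1** *There are numbers $s_{j\omega}(u)\ge0$, nonincreasing in $u$ and independent of $h$, such that*
$$Q_{hj}(u)=\frac1m\sum_\omega\min\{D_h,\ s_{j\omega}(u)\}.\tag{1}$$
*Hence coverage is a monotone submodular function of the hubs installed, and the gains at $u$ of the hubs of OPT sum to at least $cg(\mathrm{OPT})-F(u)$.*

Proof. This is a standard minimum cut argument; see Appendix A. ■

**Property 2** *Adding a scenario with no demand multiplies all coverages and gains by $\frac m{m+1}$.*

This is immediate from the definition of $F$. It turns an example with $m$ scenarios into an example with any larger number.

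### 4.2 The Greedy Algorithm

The heuristic of Bollapragada *et al* returns the better of the following two solutions.

**Plan 1:** Starting with no hubs, repeatedly install a hub of largest density among those that the remaining budget can pay for. Stop when no such hub has positive gain.

**Plan 2:** Do the same with gain in place of density.

As in their paper, ties between types go to the cheaper type and ties between buildings are arbitrary. Also as in their paper, $h^*$ is the type of the first hub that is best by the criterion of Plan 1 but exceeds the remaining budget. By Property 1, such a hub exists unless Plan 1 is optimal.

Let $W(m)$ be the infimum of the heuristic's coverage divided by $cg(\mathrm{OPT})$, over all instances with $m$ scenarios and all ways of breaking ties between buildings. For an integer $k\ge2$, let $W(m,k)$ be the same infimum over runs with $C_{h^*}\le R/k$.

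### 4.3 Analysis of the Greedy Algorithm

Throughout the analysis, costs and coverages are scaled so that $R=1$ and $cg(\mathrm{OPT})=1$.

#### 4.3.1 Preliminary Results

Let the hub installed in iteration $i$ of Plan 1 have cost $c_i$ and density $\rho_i$. Put $t_i=c_1+\dots+c_i$. Let $r_i$ be one minus the coverage after iteration $i$, so that $r_0=1$. Let $r$ be the final value of this shortfall. We assume $r>0$, since otherwise Plan 1 is optimal.

**Lemma 3** *(a) After iteration $i\ge0$, some hub of OPT has density at least $r_i$.*

*(b) If $1\le i'\le i$ and $c_{i'}\le1-t_i$, then iteration $i+1$ takes place and*
$$\rho_{i+1}\ge\min\{r_i,\ \rho_{i'}/m\}.$$

Proof. The hubs of OPT have total gain at least $r_i$ and total cost at most $1$, which proves (a).

For (b), let the hub in (a) stand on building $j$. If it is affordable, we are done. Otherwise it costs more than the type $h$ bought in iteration $i'$, which is affordable. Consider a type-$h$ hub on $j$. If $s_{j\omega}\le D_h$ for all $\omega$, then by (1) no type gains more on $j$, so this hub has density at least $r_i$. If not, its gain is at least $D_h/m$, so its density is at least $D_h/(mC_h)\ge\rho_{i'}/m$. ■

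Let $\ell$ be the largest index such that $\rho_i\ge r_{i-1}$ for all $i\le\ell$. Every type is affordable at the start, so $\ell\ge1$. For $i\le\ell$ we have $r_i\le(1-c_i)r_{i-1}$, and in particular $c_i<1$. Define
$$t=t_\ell,\qquad b=1-t,\qquad a=\min_{i\le\ell}c_i,\qquad P=\prod_{i\le\ell}(1-c_i),\qquad \mu(y)=\sum_{i\le\ell:\ c_i>y}c_i .$$
For $y\ge a$, let $i(y)$ be the first index $i$ with $c_i\le y$. The interval $[a,b]$ is empty if $a>b$.

The next lemma accounts for the coverage that Plan 1 obtains with the last $b$ units of its budget.

**Lemma 4** *(a) $b$ is less than $C_{h^*}$, and less than the cost of the most expensive hub of OPT.*

*(b)* $\displaystyle r\le r_\ell-\int_{[a,b]}\min\{r,\ \rho_{i(y)}/m\}\,dy.$

*(c) If $0<p\le\min\{r,\frac1m\}$, then*
$$r\le P-p\int_{[a,b]}\ \prod_{i\le\ell:\ c_i>y}(1-c_i)\,dy.\tag{2}$$

Proof. See Appendix A. ■

Inequality (2) expresses a trade-off. For a given total cost $t$, large early purchases make $P$ small, while small early purchases make the integral large.

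#### 4.3.2 Exact Performance Guarantees

The guarantees in the next three theorems are proved in Appendix A. The instances that match them are in Section 5.

**Theorem 5** *With $m$ equally likely scenarios, the worst-case ratio of Plan 1 alone is $\min\{\frac12,\frac1m\}$.*

**Theorem 6** *$W(m)=\frac12$ for $m\le4$, and $W(m)<\frac12$ for $m\ge5$. Moreover, $\lim_{m\to\infty}W(m)=\beta^*$.*

In particular $W(1)=\frac12$. The divisibility assumptions behind the single-scenario guarantee of $1-\frac1e$ in Bollapragada *et al* therefore cannot be dropped. Their large test problems have two scenarios and two periods, so they fall in the case $m=4$.

**Theorem 7** *(i) If $m\le3$ and $k\ge2$, or $m=4$ and $k\ge5$, or $m=5$ and $k\ge17$, then*
$$W(m,k)=1-\Big(1-\frac1k\Big)^{k-1}.$$

*(ii) If $m\ge6$ and $k\ge5$, then*
$$W(m,k)=1-e^{-(1-1/k)}+\frac1{mk}.$$

Since $C_{h^*}\le C_H$, these values are also *a priori* guarantees whenever $C_H\le R/k$. Expanding them in $\frac1k$ gives the following.

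**Corollary 8** *For each fixed $m$, as $k\to\infty$,*
$$W(m,k)=1-\frac1e-\frac1{ek}\max\Big\{\frac12,\ 1-\frac em\Big\}+O\Big(\frac1{k^2}\Big).$$

The two terms in the maximum cross at $m=2e\approx5.44$, which explains the change after five scenarios. Table 1 compares the exact ratios with the earlier guarantees that depend only on $k$.

Table 1: Earlier Guarantees and Exact Ratios

| | $k=5$ | $k=10$ | $k=20$ |
|---|---|---|---|
| Bollapragada *et al*: $(1-\frac1k)(1-\frac1e)$ | 50.57% | 56.89% | 60.05% |
| Submodular bound: $1-e^{-(1-1/k)}$ | 55.07% | 59.34% | 61.33% |
| Exact, $m=20$ | 56.07% | 59.84% | 61.58% |
| Exact, $m=6$ | 58.40% | 61.01% | 62.16% |
| Exact, $m\le4$ | 59.04% | 61.26% | 62.26% |

## 5. Worst-case Instances

We describe the conventions shared by the instances, and then trace the heuristic on each.

### 5.1 Data Generation

Each building is either a *site*, which has no demand, or a *customer*. A building sees itself, and the only other lines of sight join a site to the customers it is said to reach. A customer reached by just one site is *private*. A hub on a customer gains no more than the same hub on a site that reaches the customer, so we let both plans use sites only.

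Some sites $G_1,G_2,\dots$ are *decoys*. In every run below, a hub installed on a decoy covers all the demand it reaches. A hub is installed elsewhere only if it exhausts the budget, or if all uncovered demand is private. Reassignment therefore never helps, and $s_{j\omega}$ in (1) is the uncovered demand that $j$ reaches in scenario $\omega$.

Hub types are listed as pairs (cost, capacity). The letter $N$ denotes a large integer.

### 5.2 Solution Quality

**Example 9** *For $m=1$ and $k\ge2$, both plans can have ratio arbitrarily close to $1-(1-\frac1k)^{k-1}$, with $C_{h^*}=R/k$.*

Let $R=kN$, with types $(N,N)$ and $(N+1,N+2)$. The sites are $X_1,\dots,X_k$ and $G_1,\dots,G_{k-1}$. Put $v_1=N+2$, and $v_i=(R-v_1-\dots-v_{i-1})/k$ for $2\le i<k$. Customer $(i,j)$ has demand $v_i/k$ and is reached by $G_i$ and $X_j$. A private customer brings the total demand reached by $X_j$ up to $N$. Type-1 hubs on all the $X_j$ cover the whole demand $R$.

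Both plans first install type 2 on $G_1$. Before iteration $i$, where $2\le i<k$, the site $G_i$ and each $X_j$ reach uncovered demand $v_i<N$, and later decoys reach less. So both plans may install type 1 on $G_i$. After $k-1$ iterations only $N-1$ of the budget remains, and $h^*=1$. The coverage is $R-(R-N-2)(1-\frac1k)^{k-2}$. Now let $N\to\infty$.

**Example 10** *For $m\ge2$, Plan 1 can have ratio at most $\frac1m+o(1)$.*

Let $R=N$, with types $(1,1)$ and $(N,mN)$. A decoy has a private customer with demand $1$ in every scenario. Another site has a private customer with demand $mN$ in one scenario and none in the others. Plan 1 starts with type 1 on the decoy and covers $1+\frac{N-1}m$ in total. A single type-2 hub covers $N$.

**Example 11** *For $m=5$, both plans can cover less than half of the optimum.*

Let $R=201$, with types $(1,0.01)$, $(51,51)$, $(100,321.99)$ and $(201,1000)$. For $j=1,2$, site $X_j$ reaches three customers:

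- one shared with $G_1$, with demand $25.5$ in every scenario;
- one shared with $G_2$, with demand $19$ in every scenario;
- a private one, with demand $277.5$ in the first scenario only.

Site $Z$ has a private customer with demand $0.01$ in every scenario. Type-3 hubs on $X_1$ and $X_2$, with a type-1 hub on $Z$, cover $2(99.998)+0.01=200.006$.

Plan 2 spends the budget on a type-4 hub and covers $100$. Plan 1 first installs type 2 on $G_1$, with gain $51$. It next installs type 2 on $G_2$, whose density $38/51$ exceeds the densities $0.745$ of type 3 and $25.4/51$ of type 2 on an $X_j$. With $99$ left, it installs type 2 on an $X_j$ and gains $10.2$. The last $48$ units buy type-1 hubs. Its coverage is at most $51+38+10.2+0.48=99.68$.

**Example 12** *For $m\ge6$ and $k\ge5$, the heuristic can have ratio at most $1-e^{-(1-1/k)}+\frac1{mk}+o(1)$, with $C_{h^*}=R/k$.*

Let $R=kN$, $L=(k-1)N+1$ and $\sigma_i=(1-\frac1R)^{i-1}$. The sites are $X_1,\dots,X_k$ and $G_1,\dots,G_L$. For $\omega=1,\dots,m$, let $w_{j\omega}$ be the length of
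$$\Big[\tfrac{(j-1)m}k,\tfrac{jm}k\Big]\cap[\omega-1,\omega].$$
Thus $\sum_jw_{j\omega}=1$ and $\sum_\omega w_{j\omega}=m/k$.

Customer $(i,j)$ is reached by $G_i$ and $X_j$ and has demand $\sigma_iw_{j\omega}$ in scenario $\omega$. Each $X_j$ also has a private customer, with demand in a single scenario chosen to maximize $w_{j\omega}$. This demand is $mN\sigma_{L+1}$ for $j=1$, and one unit less for $j\ge2$. Let $D$ be the largest demand that $X_1$ reaches in one scenario. Since $w_{11}=\min\{1,m/k\}$ is the largest of all the weights, the other $X_j$ reach at most $D-1$. The types are $(1,1)$, $(N,D-1)$ and $(R,kD)$.

*The optimum and Plan 2.* We have $\sigma_i/k=N(\sigma_i-\sigma_{i+1})$. Hence a type-2 hub on any $X_j$ covers $N-\frac1m$, and $cg(\mathrm{OPT})\ge R-\frac km$. A type-3 hub on $X_1$ covers $N$, so Plan 2 installs it and stops.

*Scenarios used by one site.* The interval of $X_j$ starts at a multiple of $\frac1k$. So $X_j$ reaches demand in at most $n=1+\lceil\frac{m-1}k\rceil$ scenarios. We claim that
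$$n/m<e^{-(1-1/k)}.\tag{3}$$
If $n=2$, then $n/m\le\frac13<\frac1e$. If $n\ge3$, then $m\ge(n-2)k+2$, and so $n/m\le\frac3{k+2}$. This is at most $\frac13$ for $k\ge7$. For $k=5,6$ it is at most $\frac37<e^{-5/6}$.

*Plan 1.* Suppose that $i\le L$ and that type-1 hubs stand on $G_1,\dots,G_{i-1}$. Type 1 on $G_i$ has density $\sigma_i$, and later decoys offer less. Each $X_j$ reaches uncovered expected demand at most $N\sigma_i$, so types 2 and 3 have density at most $\sigma_i$. Type 1 on $X_j$ has density at most $n/m$. For large $N$ this is below $\sigma_i$, by (3) and $\sigma_L\to e^{-(1-1/k)}$. Plan 1 therefore installs type 1 on $G_1,\dots,G_L$.

At this point $N-1$ of the budget remains, and the densest hub has type 2, so $C_{h^*}=R/k$. Each further hub has type 1 and gains $\frac1m$. The final coverage is $R(1-\sigma_{L+1})+\frac{N-1}m$, which exceeds that of Plan 2. Now let $N\to\infty$.

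**Example 13** *With sufficiently many scenarios, the heuristic can have ratio at most $\beta^*+o(1)$.*

Baliga *et al* (proof of their Theorem 3) give constants $\alpha\approx0.45830$ and $\tau\approx0.04929$ such that, with $\zeta=1-2\alpha$,
$$\frac{\alpha e^{-\tau/\zeta}}{\zeta+2\alpha e^{-\tau/\zeta}}=\beta^*=1-2\beta^*e^{\tau-\alpha}.\tag{4}$$
For a large integer $R$, put $A=\lfloor\alpha R\rfloor$, $B=R-2A$, $n=\lfloor\tau R\rfloor$, $L=A+1$ and $K=R^3$. The types are $(1,1)$, $(B,0.17R)$, $(A,K-1)$ and $(R,3K)$. Let $\sigma_1=1$, $\sigma_{L+2}=0$, and
$$\sigma_{i+1}=\Big(1-\frac1B\Big)\sigma_i\quad(i\le n),\qquad \sigma_{i+1}=\Big(1-\frac1R\Big)\sigma_i\quad(n<i\le L).$$

The sites are $X,Y,Z$ and $G_1,\dots,G_L$. Each $V\in\{X,Y,Z\}$ has a private customer, and shares a customer $(V,i)$ with each $G_i$. We give the scenarios rational weights. Repeating them in proportion to these weights makes them equally likely, and multiplies all gains by a common factor. Unlisted demands are zero.

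- For $1\le v\le L+1$, scenario $Z_v$ has weight $\sigma_v-\sigma_{v+1}$. For $i\le\min\{v,L\}$, customer $(Z,i)$ has demand $1$ if $i\le n$, and $B/R$ otherwise. In $Z_{L+1}$, the private customer of $Z$ also has demand $B$.
- For $1\le v\le L+1$, scenario $X_v$ has weight $\frac AR(\sigma_v-\sigma_{v+1})$. Customer $(X,i)$ has demand $1$ for $n<i\le\min\{v,L\}$.
- Scenario $X_\infty$ has weight $A\sigma_{L+1}/K$. The private customer of $X$ has demand $K$.
- Scenarios $Y_v$ and $Y_\infty$ are defined in the same way for $Y$.

Site $G_i$ reaches weighted demand $\sigma_i$, and at most $1$ in any scenario. Suppose that $i\le L+1$ and that type-1 hubs stand on $G_1,\dots,G_{i-1}$. By telescoping, the uncovered weighted demand is $B\sigma_i$ at $Z$, and $A\sigma_{\max\{i,n+1\}}$ at each of $X$ and $Y$. In particular, the total weighted demand is $U=B+2A\sigma_{n+1}$.

*The optimum and Plan 2.* In any scenario, $Z$ reaches at most $n+(L-n)B/R+B$, which is less than $0.167R$ for large $R$. So type 2 on $Z$ and type 3 on $X$ and $Y$ cover at least $U-1$. The largest gain of a single hub is $A\sigma_{n+1}$, and only type 4 attains it. Plan 2 therefore covers exactly this amount.

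*Plan 1.* In the state described above, no hub has density greater than $\sigma_i$. This is clear on the decoys. At $Z$, the scenarios with uncovered demand have weight $\sigma_i$, which bounds type 1, and the other types cost at least $B$. At $X$ or $Y$, types 3 and 4 cost at least $A$. The scenarios with uncovered demand there have weight at most $(\frac AR+\frac AK)\sigma_i\le0.46\sigma_i$. This bounds types 1 and 2, because $0.46\cdot0.17R<B$.

Plan 1 may therefore install type 1 on $G_1,\dots,G_L$. It then installs $B$ type-1 hubs on $Z$, each of density $\sigma_{L+1}$. Only $A-1$ of the budget is left. This buys capacity less than $3R$, which gains less than $3RA/K<1$. So Plan 1 covers at most $U-2A\sigma_{L+1}+1$.

As $R\to\infty$, we have $\sigma_{n+1}\to e^{-\tau/\zeta}$ and $\sigma_{L+1}/\sigma_{n+1}\to e^{\tau-\alpha}$. By (4), both plans have ratio at most $\beta^*+o(1)$.

## 6. Summary

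The worst-case performance of greedy hub location depends on the number of equally likely scenarios. For unrestricted budgets, the heuristic secures half of the optimum with up to four scenarios, but not with five, and its ratio tends to $\beta^*$. For large budgets, Theorem 7 gives the exact ratio for every number of scenarios, and the first five are equally bad.

Two questions remain open: (i) the value of $W(m)$ for each finite $m\ge5$, since Example 11 falls only slightly below $\frac12$ and serves just to locate the threshold; and (ii) the value of $W(m,k)$ for the small $k$ that Theorem 7 omits.

## A. Appendix: Proof of Results

**Proof of Property 1:** Fix $\omega$. For $S\subseteq\mathcal B$, let $\kappa_u(S)$ be the total demand of $\bigcup_{j\in S}A_j$ plus $\sum_{j\notin S}u_j$. By the max-flow min-cut theorem, $f_\omega(u)=\min_S\kappa_u(S)$. Define
$$s_{j\omega}(u)=\min_{S\ni j}\kappa_u(S)-f_\omega(u).$$
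Raising $u_j$ by $D_h$ adds $D_h$ to $\kappa_u(S)$ if $j\notin S$, and leaves it unchanged otherwise. The minimum therefore rises by $\min\{D_h,s_{j\omega}(u)\}$, which gives (1).

Let $u\le u'$. The demand term of $\kappa$ is submodular, so for all $S$ and $S'$,
$$\kappa_{u'}(S\cup S')+\kappa_u(S\cap S')\le\kappa_u(S)+\kappa_{u'}(S').$$
Choose $S$ to minimize $\kappa_u$ among sets containing $j$, and $S'$ to minimize $\kappa_{u'}$. This gives $s_{j\omega}(u')\le s_{j\omega}(u)$. The last claim follows by adding the hubs of OPT to $u$ one at a time. ■

**Proof of Lemma 4:** (a) If every hub of OPT were affordable after iteration $\ell$, Lemma 3(a) would give an iteration $\ell+1$ with $\rho_{\ell+1}\ge r_\ell$. This contradicts the choice of $\ell$. Likewise, every iteration before the rejection of $h^*$ maximizes density over all types, so it is among the first $\ell$. Hence $b<C_{h^*}$.

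(b) By Lemma 3(b), Plan 1 ends with less than $a$ unspent. So each $y\in[a,b]$ lies in an interval $(1-t_{i+1},1-t_i]$ with $i\ge\ell$. For this $i$ we have $c_{i(y)}\le y\le1-t_i$, and therefore $\rho_{i+1}\ge\min\{r,\rho_{i(y)}/m\}$. Integrating over $y$ bounds from below the coverage $r_\ell-r$ gained after iteration $\ell$.

(c) The integrand in (b) is at least $p\,r_{i(y)-1}$. Also $r_\ell\le r_{i(y)-1}\prod_{i=i(y)}^\ell(1-c_i)$. Thus
$$r\le r_\ell\Big[1-p\int_{[a,b]}\ \prod_{i=i(y)}^\ell(1-c_i)^{-1}dy\Big].$$
The bracket is positive because $r>0$, so we may replace $r_\ell$ by its upper bound $P$. This gives
$$r\le P-p\int_{[a,b]}\ \prod_{i<i(y)}(1-c_i)\,dy.$$
Every $i<i(y)$ has $c_i>y$, and (2) follows. ■

**Proof of Theorem 5:** We show that Plan 1 covers at least
$$\theta=\min\{\tfrac12,\ \rho_1/m\}.\tag{5}$$
Since $\rho_1\ge1$, this gives the guarantee. We may assume $r\ge\frac12$. By Lemma 3(b), as long as at least $c_1$ of the budget remains, Plan 1 continues with density at least $\theta$. Its coverage is therefore at least $\rho_1c_1+\theta(1-2c_1)\ge\theta$. Tightness follows from Example 9 with $k=2$ when $m=1$, and from Example 10 when $m\ge2$. ■

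**Proof of Theorem 6:** By Property 2, $W$ is nonincreasing. Examples 9, 11 and 13 give $W(1)\le\frac12$, $W(5)<\frac12$ and $\lim W(m)\le\beta^*$.

Theorem 1(a) of Baliga *et al* states that, for a nonnegative monotone submodular function under a knapsack constraint and any tie rule, the better of two solutions has value at least $\beta^*$ times the optimum. One is the density-greedy solution that skips unaffordable items, and the other is the best affordable single item. (Their proof is computer-assisted, and we use this theorem only here.) Take as items $\lfloor R/C_h\rfloor$ copies of each type $h$ on each building. By Property 1 the theorem applies, and Plan 2 is at least as good as the best single hub. So $W(m)\ge\beta^*$.

It remains to prove $W(m)\ge\frac12$ for $m\le4$. Suppose that both plans cover less than $\frac12$, and write $\rho=\rho_1$.

*Step 1: bounds on $\rho$ and $t$.* By (5), $1\le\rho<2$. Since $\frac12<r_\ell\le e^{-t}$, we have $t<\ln2$, and so $b>\frac14$.

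We claim that $\rho\ge\frac1{2t}$. By Lemma 4(a), some hub of OPT costs more than $b$, so the other hubs of OPT cost less than $t$ in total. The initial gain of that hub is below $\frac12$, because Plan 2 covers less than $\frac12$. The initial gains of the others thus sum to more than $\frac12$, and the claim follows.

*Step 2: the first $\ell$ iterations.* Let $S=\sum_{i\le\ell}c_i^2$, so that $S\ge at$. Let
$$E=\max_{1\le i\le\ell}(1-r_i-t_i),$$
attained at $i=j$. Taking $i=1$ shows that $E\ge(\rho-1)c_1\ge0$. We have $r_i\ge1-t_i-E$ for $0\le i\le\ell$. Therefore
$$\begin{aligned}1-r_\ell&\ge t_j+E+\sum_{j<i\le\ell}c_i(1-t_{i-1}-E)\\&\ge\sum_{i\le\ell}c_i(1-t_{i-1})+E(b+t_j)\\&\ge t-\frac{t^2}2+\frac S2+E(b+c_1).\end{aligned}\tag{6}$$

*Step 3: the later iterations.* Define $g(y)=0$ for $y<a$, $g(y)=r_{i(y)-1}$ for $a\le y<c_1$, and $g(y)=\rho$ for $y\ge c_1$. Then $0\le g\le\rho<2$. Since $r>\frac12$ and $m\le4$, Lemma 4(b) gives
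$$4(r_\ell-r)\ge\int_0^bg(y)\,dy\ge\rho b-\int_0^{c_1}(\rho-g(y))\,dy.$$
For $a\le y<c_1$ we have $1-g(y)\le t_{i(y)-1}+E\le\mu(y)+E$. Also $\int_a^\infty\mu(y)\,dy=S-at$. Hence
$$4(r_\ell-r)\ge\rho b-(\rho-1)c_1-ab-S-Ec_1.\tag{7}$$

*Step 4: combining the bounds.* Add (6) to one quarter of (7), and use $S\ge at$ and $E\ge(\rho-1)c_1$. This gives
$$1-r\ \ge\ \Big[t-\frac{t^2}2+\frac{\rho(1-t)}4\Big]+\Big[\frac{a(2t-1)}4+(\rho-1)c_1\Big(b-\frac14\Big)\Big].$$

If $t\ge\frac12$, the second bracket is nonnegative. Since $\rho\ge1$, the first is at least $\frac12+\frac14(2t-1)(1-t)\ge\frac12$.

If $t<\frac12$, then $\rho-1\ge\frac1{2t}-1\ge1-2t$, while $c_1\ge a$ and $b-\frac14\ge\frac14$. So the second bracket is again nonnegative. The first is at least
$$t-\frac{t^2}2+\frac{1-t}{8t}=\frac12+\frac{(1-2t)^2(1-t)}{8t}\ge\frac12 .$$
In both cases Plan 1 covers at least $\frac12$, a contradiction. ■

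**Proof of Theorem 7:** Examples 9 and 12, together with Property 2, give the upper bounds. The case $k=2$ of (i) follows from Theorem 6. In all other cases we show that Plan 1 alone meets the guarantee. By Lemma 4(a), $b<\frac1k$.

Let
$$\varphi(y)=-\frac{\ln(1-y)}y=1+\frac y2+\frac{y^2}3+\cdots .$$
Its derivative is increasing and at least $\frac12$. Since $\ln(1/P)=\sum_{i\le\ell}c_i\varphi(c_i)$, we have
$$\ln\frac1P=t+\int_0^1\mu(y)\varphi'(y)\,dy\ \ge\ t+\int_0^b\mu(y)\varphi'(y)\,dy.\tag{8}$$
Both claimed ratios are below $1-\frac1e$, so we may assume $r>\frac1e$. Then (2) holds for every positive $p\le\min\{\frac13,\frac1m\}$.

*Part (i).* Take $p=\frac13$ if $m\le3$, and $p=\frac1m$ if $m=4$ or $5$. Direct evaluation gives
$$\varphi'(\tfrac13)<0.851<\tfrac e3,\qquad\varphi'(\tfrac15)<0.672<\tfrac e4,\qquad\varphi'(\tfrac1{17})<0.543<\tfrac e5 .$$
In each case, therefore, $\varphi'\le ep$ on $[0,b]$.

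Put $\nu(y)=t-\mu(y)$, which vanishes for $y<a$. The product in (2) equals $P/\prod_{i\le\ell:\,c_i\le y}(1-c_i)$, so it is at least $Pe^{\nu(y)}$. Moreover $pe^{\nu}\ge ep\,\nu\ge\nu\varphi'$ on $[0,b]$. Thus (2) gives
$$r\le P\Big(1-\int_0^b\nu\varphi'\,dy\Big)\le P\exp\Big(-\int_0^b\nu\varphi'\,dy\Big).$$
Combining this with (8) and $\mu+\nu=t$, we obtain
$$\ln\frac1r\ge t+t\int_0^b\varphi'\,dy=(1-b)\varphi(b)=1-\sum_{n\ge1}\frac{b^n}{n(n+1)} .$$
The right side decreases in $b$. Evaluating it at $b=\frac1k$ gives $r\le(1-\frac1k)^{k-1}$.

*Part (ii).* Take $p=\frac1m\le\frac16$ and put $M=\int_0^b\mu(y)\,dy$. By (8), $P\le e^{-t-M/2}$. The product in (2) is at least $1-\mu(y)\ge1-\mu(y)/t$, and the last expression vanishes for $y<a$. Hence
$$r\le e^{-t-M/2}-pb+\frac{pM}t .$$
Since $b<\frac15$, we have $M\le bt\le0.16$ and $te^{-t}\ge0.8e^{-0.8}>0.359$. Therefore
$$e^{-t}\big(1-e^{-M/2}\big)\ \ge\ e^{-t}\,\frac M2\Big(1-\frac M4\Big)\ \ge\ \frac{0.172\,M}t\ \ge\ \frac{pM}t .$$
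It follows that $r\le e^{-(1-b)}-pb$. This bound increases in $b$ because $p<\frac1e$. Evaluating it at $b=\frac1k$ gives $r\le e^{-(1-1/k)}-\frac1{mk}$. ■
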